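# Instance-Optimal Agnostic Active Learning with an ERM Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a streaming active learner with three guarantees. 1) For every finite class $\mathcal H$ and every data distribution, it returns a nearly best classifier. 2) It runs in polynomial time and touches $\mathcal H$ only through an ERM oracle. 3) On each distribution whose labels are bounded away from deterministic, it uses at most $\tilde O(\log^2|\mathcal H|)$ times as many labels as the best learner for that particular distribution needs at a constant-factor finer accuracy. The rival learner may know the distribution, query any point and compute without limit. It need only return a member of $\mathcal H$ and remain correct if the labels turn out differently. If $\mathcal H$ may be enumerated, the factor drops to $\tilde O(\log|\mathcal H|)$, which is optimal. We also show that neither the noise condition nor the slack in accuracy can be removed.

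## 1 Introduction

How many labels does the problem in front of us actually need?

An agnostic active learner must be correct however the labels are generated, and should stop early when they happen to be convenient. Most analyses measure convenience by the disagreement coefficient (Balcan et al., 2006; Hanneke, 2007; Dasgupta et al., 2007; Beygelzimer et al., 2010). Huang et al. (2015) asked for the best streaming learner that handles every class and every kind of noise and is efficient given an empirical risk minimization (ERM) oracle. Their algorithm can do far better than its disagreement-based bound, and they left open what finer property of a problem determines its cost.

Later work gives optimal answers for the worst case over a family of problems. Hanneke and Yang (2015) and Hanneke (2025) determine minimax label complexities, the latter removing the disagreement coefficient from the leading term. Price and Zhou (2023) fix the class and the marginal. They come within a factor $\log|\mathcal H|$ of the best worst-case cost at a given noise level, when that level is below the target accuracy, in time polynomial in $|\mathcal H|$. None of these results says whether a learner wastes labels on the distribution it actually faces.

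Finer upper bounds come from leaving part of each disagreement unqueried (Zhang and Chaudhuri, 2014) and from experimental design (Katz-Samuels et al., 2021a; Camilleri et al., 2021). For Gaussian observations with unrestricted means, the design complexity is also a lower bound on every instance (Chen et al., 2017). Katz-Samuels et al. (2021b) give related lower bounds for noiseless pools. For general binary labels, however, the design complexity can be exponentially larger than the true cost (Section 4.2.2). The reason is that a label probability cannot leave $[0,1]$. Strong evidence against a classifier in one region can therefore excuse us from ever looking at another. Methods that are asymptotically optimal for finitely many arms (Degenne and Koolen, 2019) account for this, but only as the failure probability tends to zero on a fixed finite domain.

We give one learner that competes with all correct proper learners, one distribution at a time. Section 3 describes the algorithm, **Certificate Cover** (CC). Section 4 defines a complexity $\Gamma$, the cost of the cheapest sampling plan under which no undetectable change of the labels would overturn the best classifier. We prove that every correct learner pays about $\Gamma$, and that CC pays $\Gamma$ up to logarithmic factors. Thus pools, membership queries and advance knowledge of the distribution save only logarithmic factors over a stream. Section 5 implements CC with an unconstrained ERM oracle, at the price of a second factor of $\log|\mathcal H|$. Section 6 contains the analysis. Deviation bounds and lower bounds are proved in the appendix.

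## 2 Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be finite and let $P$ be a distribution on $\mathcal X\times\{\pm1\}$. We write $\mathbb E$ for expectation under the marginal $P_X$ and suppress the argument $X$. Define
$$\mathrm{err}(h)=\Pr(h(X)\ne Y),\qquad \mathrm{reg}(h,f)=\mathrm{err}(h)-\mathrm{err}(f).$$
Fix an error minimizer $h^*\in\mathcal H$ and put $\mathrm{reg}(h)=\mathrm{reg}(h,h^*)$. With $I_{h,f}(x)=\mathbf 1(h(x)\ne f(x))$ and $p_f(x)=\Pr(Y=f(x)\mid X=x)$, we have
$$\mathrm{reg}(h,f)=\mathbb E[I_{h,f}(2p_f-1)].$$

A *streaming learner* sees i.i.d. examples one at a time and must decide at once whether to query each label. An *ERM oracle* returns a member of $\mathcal H$ with least weighted error on a given finite set of labeled examples with nonnegative weights.

Our benchmark is much more powerful. A *reference learner* knows $\mathcal H$ and $P_X$. It may repeatedly choose any $x$ and receive an independent label from $P(\cdot\mid x)$, so it can simulate any streaming or pool-based learner. It is *$(\varepsilon,\delta)$-valid* if, under every conditional label distribution, it halts almost surely and with probability at least $1-\delta$ returns some $h\in\mathcal H$ with $\mathrm{reg}(h)\le\varepsilon$. Define
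$$\mathrm{OPT}(P,\varepsilon,\delta)=\inf\{\text{expected number of labels used on }P\},$$
where the infimum is over $(\varepsilon,\delta)$-valid reference learners. It is taken after $P$ is fixed, so the learner may have $P$ built in.

We call $P$ *$\kappa$-noisy* if $\kappa\le\Pr(Y=1\mid x)\le1-\kappa$ for all $x$. This places no upper limit on the noise and assumes no relation between the labels and $\mathcal H$.

Throughout, $\varepsilon,\kappa\in(0,1/2]$ and $\delta\in(0,1/8]$ unless stated otherwise. The notation $\tilde O$ hides factors polynomial in $1/\kappa$ and $\ln(1/\varepsilon)$, and nothing else.

## 3 Algorithm

CC uses the constants
$$A=\frac{120}{\kappa^2},\qquad K=\Big\lceil10A\ln\frac2\varepsilon\Big\rceil,\qquad J=\Big\lceil\frac1{\varepsilon^{2}}\Big\rceil,$$
$$\xi=\ln\frac{8|\mathcal H|K(J+5)}{\delta},\qquad \lambda=A^2\xi,\qquad N=\Big\lceil\lambda\Big(1+\frac{KJA}{\varepsilon}\Big)\Big\rceil .$$
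It runs in epochs and maintains four objects:

1. a center $f\in\mathcal H$;
2. a scale $r$, with associated accuracy $\gamma=Ar$;
3. a query intensity $m:\mathcal X\to[1,\infty)$;
4. a version space $V\subseteq\mathcal H$.

Within an epoch we abbreviate $I_h=I_{h,f}$ and $p=p_f$, and set
$$s(x)=\frac1{1+r\,m(x)}.$$
Think of $s(x)$ as the fraction of labels at $x$ that could be altered without our noticing. Three quantities drive the algorithm:
$$L(h)=\mathrm{reg}(h,f)-2\,\mathbb E[I_h\,p\,s],\qquad W(h)=\mathbb E[I_h\,p\,s(1-s)],\qquad B(h)=\mathbb E[I_h\,s].\tag{1}$$
The optimistic score $L(h)$ is the regret of $h$ against $f$ after each label is rewritten in favor of $h$ with probability $s$. The pessimistic score is $L(h)+2B(h)\ge\mathrm{reg}(h,f)$. The quantity $W(h)$ governs the variance of our estimate of $L(h)$.

Each occurrence of $\widehat{\mathbb E}$ below is an average over $\lceil\lambda/r^2\rceil$ new, unqueried examples from the stream. The same examples serve for all $h$. To *fall back* means to label $\lceil2\varepsilon^{-2}\ln(8|\mathcal H|/\delta)\rceil$ new examples and return their ERM.

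---

**Algorithm 1: Certificate Cover (CC)**

**Input:** $\varepsilon,\delta,\kappa$. **Initialize:** any $f\in\mathcal H$, $r=1/A$, $m\equiv1$, $V=\mathcal H$.

Repeat the following for at most $K$ epochs, and then fall back.

1. **Sample.** Read $N$ examples, querying each with probability $\lambda m(X)/N$. Let $S$ be the queried examples with $Y=f(X)$. Define
$$\widehat L(h)=\frac{2r}{\lambda}\sum_{S}I_h\,s-\widehat{\mathbb E}[I_h],\qquad \widehat W(h)=\frac r\lambda\sum_SI_h\,s^2,\qquad L^\pm=\widehat L\pm\frac{20(\widehat W+r)}{A}.$$

2. **Test.** If $V$ is empty or $\min_{V}L^+<-\gamma$, fall back. Otherwise, if $2\gamma\le\varepsilon$, return $f$.

3. **Prune.** Set $V\leftarrow\{h\in V:\widehat W(h)\le3\gamma\}$.

4. **Move.** Let $f'$ minimize $L^+(h)+2\widehat{\mathbb E}[I_hs]$ over $\mathcal H$. If the minimum is at most $-2r$, set $f\leftarrow f'$ and end the epoch.

5. **Cover.** Put $r'=(1-1/A)r$ and $m_0=\max\{1,(1-1/A)m\}$. For $i=0,\dots,J-1$:
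   - Put $s_i=1/(1+r'm_i)$, and let $h_i$ minimize $L^-(h)+2\kappa\,\widehat{\mathbb E}[I_h(s_0-s_i)]$ over $V$.
   - If the minimum is at least $-\gamma+2r$, set $(r,m)\leftarrow(r',m_i)$ and end the epoch.
   - Otherwise *update* $m_{i+1}=m_i\,(1+I_{h_i}s_i^2)$.

   If $J$ updates have been made in this epoch, fall back.

---

The query probabilities are legitimate. In a Cover step $\gamma>\varepsilon/2$, so $r'\ge\varepsilon/(4A)$ and
$$m_{i+1}-m_i\le m_is_i^2\le\frac1{4r'}\le\frac A\varepsilon.\tag{2}$$
Hence $m\le1+KJA/\varepsilon$ at all times.

**Why these steps.** CC tries to keep $L(h)\ge-\gamma$ on all of $V$ while $\gamma$ shrinks. It never tries to estimate all the regrets well. A classifier attracts labels only if its optimistic score threatens this inequality. In that case, we will show, every valid learner must also query where that classifier disagrees with $f$ and $s$ is still large. The multiplicative update therefore moves $m$ toward the allocation of any valid learner. Pruning keeps each update cheap.

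The damped importance weights $rs=1/(m+1/r)$ are a form of implicit exploration (Kocák et al., 2014), also used by Katz-Samuels et al. (2021a). Building a query rule from classifiers that violate a constraint follows Huang et al. (2015). The multiplicative update and its potential argument are modeled on online set cover (Alon et al., 2003).

Step 3 as written, which we call *exact pruning*, enumerates $\mathcal H$. Section 5 replaces it by *random pruning*, which needs only the oracle. To treat both at once, define
$$(\omega,j)=(1,1)\ \text{ for exact pruning},\qquad(\omega,j)=(2K\xi,\,2)\ \text{ for random pruning}.$$

## 4 Generalization and Label Complexity

### 4.1 Generalization guarantee

**Theorem 1.** *For every $\mathcal H$ and every $P$, noisy or not, CC with either form of pruning returns a classifier in $\mathcal H$ of regret at most $\varepsilon$, with probability at least $1-\delta$.*

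So CC meets the same standard of validity as its rivals. The input $\kappa$ affects only its cost.

### 4.2 Label complexity

#### 4.2.1 Matching bounds on every instance

**Definition.** A function $m:\mathcal X\to[0,\infty)$ is an *$\varepsilon$-certificate* for $P$ if, for every $h\in\mathcal H$ and every measurable $t:\mathcal X\to[0,1]$,
$$\mathbb E[I_{h,h^*}\,m\,t^2]\le1\quad\Longrightarrow\quad2\,\mathbb E[I_{h,h^*}\,p_{h^*}\,t]\le\mathrm{reg}(h)+\varepsilon.\tag{3}$$
Let $\Gamma(P,\varepsilon)$ be the infimum of $\mathbb E[m]$ over $\varepsilon$-certificates.

Here $t(x)$ is the rate at which an adversary rewrites labels in favor of $h$. The premise of (3) says that sampling at intensity $m$ would hardly notice. The conclusion says that $h$ still does not beat $h^*$ by more than $\varepsilon$.

**Theorem 2 (Lower bound).** *If $P$ is $\kappa$-noisy, then*
$$\mathrm{OPT}(P,\varepsilon,\delta)\ \ge\ \frac{\kappa\ln(1/\delta)}{24\ln(e/\varepsilon)}\;\Gamma(P,3\varepsilon/\kappa).$$

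**Theorem 3 (Upper bound).** *If $P$ is $\kappa$-noisy, then with probability at least $1-\delta$, CC is correct and queries at most*
$$O\Big(\kappa^{-17}\,\omega\,\xi\,\ln^2\frac1{\kappa\varepsilon}\cdot\big(1+\Gamma(P,\kappa\varepsilon/8)\big)\Big)$$
*labels.*

Theorem 2 is proved in Appendix B and Theorem 3 in Section 6. Applying the first at accuracy $\kappa^2\varepsilon/24$ and substituting into the second gives our main result.

**Theorem 4 (Instance optimality).** *For every finite $\mathcal H$ and every $\kappa$-noisy $P$, with probability at least $1-\delta$, CC returns a classifier of regret at most $\varepsilon$ after*
$$\tilde O\left(\ln^{j}\frac{|\mathcal H|}{\delta}\cdot\Big(1+\frac{\mathrm{OPT}(P,\kappa^2\varepsilon/24,\delta)}{\ln(1/\delta)}\Big)\right)$$
*label queries. Here $j=1$ with exact pruning and $j=2$ with an ERM oracle alone.*

A learner can supply the noise itself. Let $P^\kappa$ be $P$ with each label flipped independently with probability $\kappa\le1/4$. This distribution is $\kappa$-noisy, and its regrets are $1-2\kappa\ge1/2$ times those of $P$. Running CC at accuracy $\varepsilon/2$ on flipped labels yields the following.

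**Corollary 1 (Arbitrary labels).** *For every $P$ and every $\kappa\le1/4$, this variant satisfies the conclusion of Theorem 4 with benchmark $\mathrm{OPT}(P^\kappa,\kappa^2\varepsilon/48,\delta)$.*

To compare with earlier work, consider the design complexity
$$\rho(P,\varepsilon)=\inf\big\{\mathbb E[m]:\ \mathbb E[I_{h,h^*}/m]\le(\mathrm{reg}(h)+\varepsilon)^2\ \text{ for all }h\in\mathcal H\big\},$$
with $0/0=0$. Up to a constant, this is the population version of the quantity $\rho^*$ of Katz-Samuels et al. (2021a). Also recall the disagreement coefficient
$$\theta=\sup_{u>0}\ u^{-1}P_X\{x:\ h(x)\ne h^*(x)\text{ for some }h\text{ with }\mathbb E[I_{h,h^*}]\le u\}.$$

**Corollary 2 (Earlier complexity measures).** *For every $P$, with probability at least $1-\delta$, the variant of Corollary 1 with $\kappa=1/4$ uses $\tilde O\big(\ln^j(|\mathcal H|/\delta)\,(1+\rho(P,\varepsilon))\big)$ labels. Moreover,*
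$$\rho(P,\varepsilon)=O\big(\theta\,(\mathrm{err}(h^*)^2/\varepsilon^2+\ln(1/\varepsilon))\big).$$

*Proof.* If $m$ is feasible for $\rho$, then $4m$ satisfies (3) by Cauchy–Schwarz. So $\Gamma\le4\rho$. Rescaling the regrets and $\varepsilon$ by constants changes $\rho$ by a constant factor, and Theorem 3 gives the first claim.

For the second, put $u_k=2\,\mathrm{err}(h^*)+2^k\varepsilon$. Let $D_k$ be the set where some $h$ with $\mathrm{reg}(h)\le2^k\varepsilon$ differs from $h^*$. Every such $h$ has $\mathbb E[I_{h,h^*}]\le u_k$, so $P_X(D_k)\le\theta u_k$. The function
$$m=\sum_{k=0}^{\lceil\log_2(1/\varepsilon)\rceil}\frac{u_k\mathbf 1_{D_k}}{(2^{k-1}\varepsilon)^2}$$
is feasible and has the stated mean. ∎

#### 4.2.2 A problem on which earlier bounds are exponentially larger

Let $\mathcal X=\{0,1,\dots,k\}$ and $u=1/(k+4)$. The point $0$ has mass $4u$ and label $+1$ with probability $3/4$. Every other point has mass $u$ and a fair label. The class consists of $h^*\equiv+1$ and $h_1,\dots,h_k$, where $h_i=-1$ exactly on $\{0,i\}$. Then $\mathrm{reg}(h_i)=2u$.

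Take $\varepsilon=u$. We have $\theta\ge k/5$ and $\mathrm{err}(h^*)^2/\varepsilon^2\ge k^2/16$. Any design feasible for $\rho$ has $u/m(i)\le9u^2$ for each $i\geq1$, so $\rho\ge k/9$.

Now let $m(0)=9/u$ and $m=0$ elsewhere. For $h=h_i$, the premise of (3) forces $t(0)\le1/6$. The left side of its conclusion is then at most $6u\,t(0)+u\le\mathrm{reg}(h_i)$. Hence $\Gamma\le36$ at every accuracy. For fixed $\delta$, CC uses $\mathrm{polylog}(k)$ labels.

#### 4.2.3 Limits on any improvement

**Proposition 1.**

(a) *For every $d\ge3$ there are a class of size $2^d$ and a family of $\frac1{16}$-noisy distributions with a common marginal, such that $\mathrm{OPT}(P,\varepsilon',\frac18)=O(1)$ for every member $P$ and every $\varepsilon'>0$. Yet each $(\frac15,\frac18)$-valid learner uses more than $d-2$ labels, with probability at least $1/2$, on some member.*

(b) *Let $k\ge8$, $\varepsilon=1/(2k)$, $\alpha\in(0,1/4]$ and $\kappa\in[0,\alpha]$. There are a class of size $k$ and a family of $\kappa$-noisy distributions with a common marginal, such that $\mathrm{OPT}(P,8\alpha\varepsilon,\frac18)=O(1/\alpha)$ for every member $P$. Yet each $(\varepsilon,\frac18)$-valid learner uses more than $k/8$ labels, with probability at least $1/2$, on some member.*

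The proof is in Appendix C. By (a), a factor of $\log|\mathcal H|$ is necessary. By (b) with $\kappa=0$, Theorem 4 is false without noise, whatever constant slack in accuracy is allowed. By (b) with $\alpha=\kappa$, the slack must be of order at least $1/\kappa$.

## 5 Efficient implementation

Every objective in Algorithm 1 has the form
$$c_0+\sum_a c_a\mathbf 1(h(x_a)\ne f(x_a))$$
for finitely many observed points $x_a$. A term with $c_a<0$ becomes, up to an additive constant, an example with label $-f(x_a)$ and weight $|c_a|$. So one oracle call minimizes any of these objectives over $\mathcal H$.

The difficulty is to minimize over $V$. The constraint $\widehat W(h)\le3\gamma$ is linear, but a Lagrange multiplier enforces it only on average over a mixture of classifiers. That is too weak for our analysis. An oracle can, however, enforce exact agreement with a list of labeled examples, which is the kind of constraint used by Dasgupta et al. (2007). We convert the first kind of constraint into the second by sampling.

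**Random pruning.** Keep $T=\lceil3\ln(4/\delta)\rceil$ lists of labeled examples, initially empty. Let $V$ consist of the classifiers that are consistent with at least one list. In Step 3, independently for each list and each $(X,Y)\in S$, append the example to the list with probability
$$1-\exp\Big(-\frac{r\,s(X)^2}{3\gamma K\lambda}\Big).$$

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold throughout the run.*

(a) *If $\widehat W(h^*)\le3\gamma$ in every pruning step so far, then $h^*\in V$.*

(b) *After each pruning step, every $h\in V$ has $\widehat W(h)\le3\omega\gamma$.*

*Proof.* Both claims are immediate for exact pruning. Under random pruning, examples in $S$ have $Y=f(X)$. So, given the past, $h$ is consistent with the new entries of a list with probability $\exp(-\widehat W(h)/(3\gamma K))$, independently across lists.

Call a pruning step safe if $\widehat W(h^*)\le3\gamma$. This is determined before the new entries are drawn. In a safe step each list loses $h^*$ with probability at most $1-e^{-1/K}$. Couple these losses with independent coins of that bias. The probability that all $T$ lists lose $h^*$ in safe steps is then at most $(1-1/e)^T\le\delta/4$.

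If $\widehat W(h)>3\omega\gamma$, then $h$ survives in a given list with probability at most $e^{-2\xi}$. A union bound over classifiers, lists and epochs gives $|\mathcal H|TKe^{-2\xi}\le\delta/4$. ∎

**Theorem 5.** *With random pruning, CC makes $O(KTJ)$ oracle calls. Its stream length and its remaining running time are polynomial in $1/\varepsilon$, $1/\kappa$ and $\ln(|\mathcal H|/\delta)$, counting arithmetic operations and classifier evaluations at unit cost.*

*Proof.* To minimize over $V$, call the oracle once per list, giving each listed example a weight larger than $\sum_a|c_a|$. If the answer violates the list, then no classifier is consistent with it. Keep the best consistent answer. Each epoch has at most $J+2$ minimizations. The value $m(x)$ is computed by replaying at most $KJ$ recorded updates. Finally, $r\ge\varepsilon/(4A)$ throughout, so all sample sizes are polynomial. ∎

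## 6 Analysis of generalization and label complexity

### 6.1 Framework

We begin with the accuracy of the estimates. The proof is in Appendix A.

**Lemma 2 (Deviation bounds).** *With probability at least $1-\delta/4$, the following hold in every epoch and for every $h\in\mathcal H$:*
$$L^-\le L-\frac{8W}A,\qquad L\le L^+,\qquad L^+-L^-\le\frac{\kappa W}3+r,\tag{4}$$
$$W\le2\widehat W+r,\qquad\widehat W\le2W+r.\tag{5}$$
*In addition, every average $\widehat{\mathbb E}$ is within $r/A$ of its mean, and Step 1 queries at most $2\lambda\,\mathbb E[m]$ labels.*

By Hoeffding's inequality, falling back returns a classifier of regret above $\varepsilon$ with probability at most $\delta/4$. Let $\mathcal E$ be the event that this does not happen and that the conclusions of Lemmas 1 and 2 hold. Then $\Pr(\mathcal E)\ge1-\delta$. We work on $\mathcal E$ for the rest of the section.

The next lemma needs no assumption on the noise.

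**Lemma 3.** *We always have $h^*\in V$. Whenever the test does not fall back, $\mathrm{reg}(f)\le2\gamma$. After pruning, $W(h)\le7\omega\gamma$ for all $h\in V$. The algorithm stops before exhausting its $K$ epochs.*

*Proof.* Suppose that $h^*\in V$ and the test passes. By (1) and (4),
$$0\ge\mathrm{reg}(h^*,f)\ge L(h^*)+2W(h^*)\ge L^+(h^*)-r+W(h^*)\ge-\gamma-r+W(h^*).$$
So $\mathrm{reg}(f)\le\gamma+r$ and $W(h^*)\le\gamma+r$. By (5), $\widehat W(h^*)\le3\gamma$. Induction with Lemma 1(a) now keeps $h^*$ in $V$. The bound on $W(h)$ follows from Lemma 1(b) and (5).

It remains to count epochs. Each completed Cover step multiplies $\gamma$ by $1-1/A$, so there are at most $A\ln(2/\varepsilon)+1$ of them. A move satisfies
$$\mathrm{reg}(f',f)\le L(f')+2B(f')\le-r.\tag{6}$$
While $\gamma\in(2^{-k-1},2^{-k}]$, the regret of the center is at most $2^{1-k}$, and each move lowers it by at least $2^{-k-1}/A$. Each of these ranges therefore contains at most $4A$ moves, and at most $\log_2(2/\varepsilon)+1$ ranges contain a move. Counting the last epoch too, the total is less than $K$. ∎

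From here on, assume that $P$ is $\kappa$-noisy. In a Cover step, let $L_i$ and $W_i$ be defined as in (1) with $s_i$ in place of $s$, and put
$$G_i(h)=\mathbb E[I_h(s_0-s_i)]\ge0.$$
Write $z=rm$ and $z_0=r'm_0$. Since $m\ge1$, we have $(1-2/A)z\le z_0\le z$. Hence
$$0\le s_0-s=\frac{z-z_0}{(1+z)(1+z_0)}\le\frac4A\,s(1-s).\tag{7}$$
In particular, $L^-\le L-8W/A\le L_0\le L$. Using $\kappa\le p\le1$ and the fact that $y(1-y)$ is 1-Lipschitz on $[0,1]$, we obtain
$$L^-+2\kappa G_i\le L_i\le L+2G_i,\qquad|W_i-W|\le\frac{4W}A+G_i.\tag{8}$$

**Lemma 4 (Invariant).** *At the start of every epoch, $L(h)\ge-\gamma$ for all $h\in V$. Consequently the test never falls back.*

*Proof.* Initially $\gamma=1$, and $L(h)=\mathbb E[I_h(2p(1-s)-1)]\ge-1$. Pruning only shrinks $V$.

When a Cover step ends at index $i$, its stopping rule and (8) give $L_i(h)\ge-\gamma+r=-Ar'$ on $V$. This is the invariant for the next epoch.

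Now consider a move, and let $L'$ be the score with center $f'$. We claim that
$$L'(h)\ge L(h)-\big(L(f')+2B(f')\big).$$
Compare the integrands of the two sides at a point $x$.

- If $f'(x)=f(x)$, they are equal.
- If $f'(x)\ne f(x)=h(x)$, both equal $2(1-p)(1-s)-1$.
- If $h(x)=f'(x)\ne f(x)$, the left is $0$ and the right is $-2s$.

This proves the claim. By (6), $L'(h)\ge L(h)$.

Finally, $L^+\ge L$ and $h^*\in V$, so the test passes. ∎

The next lemma says that each update is cheap. It also says that the classifier behind the update would beat $h^*$ after a rewriting of the labels at rate at most $2s_i$.

**Lemma 5.** *Suppose that $h=h_i$ causes an update, and put $t=s_i(2-s_i)\in[0,1]$. Then*
$$\mathbb E[m_{i+1}-m_i]\le\frac{30\,\omega A}{\kappa}\qquad\text{and}\qquad2\,\mathbb E[I_h\,p\,t]\ge\mathrm{reg}(h)+\frac{\kappa\gamma}2.$$

*Proof.* We omit the argument $h$. Since the step did not stop, $L^-+2\kappa G_i<-\gamma+3r$. By (4),
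$$L+2\kappa G_i<-\gamma+4r+\frac{\kappa W}3.\tag{9}$$
Lemma 4 gives $L\ge-\gamma$, so
$$G_i\le\frac{2r}\kappa+\frac W6.\tag{10}$$
By (8), (10) and Lemma 3, $W_i\le2W+2r/\kappa\le15\omega\gamma$. As $m_is_i=(1-s_i)/r'$ and $p\ge\kappa$,
$$\mathbb E[m_{i+1}-m_i]=\frac{\mathbb E[I_hs_i(1-s_i)]}{r'}\le\frac{W_i}{\kappa r'}\le\frac{30\,\omega A}\kappa.$$

For the second claim, note that $t=s_i+s_i(1-s_i)$. By (8), (9) and (10),
$$\begin{aligned}\mathrm{reg}(h,f)-2\,\mathbb E[I_hpt]&=L_i-2W_i\\&\le L+4G_i-2(1-4/A)W\\&\le-\gamma+4r+\frac{8r}\kappa+\Big(\frac\kappa3+\frac23-2+\frac8A\Big)W\\&\le-\gamma+\frac{10r}\kappa.\end{aligned}\tag{11}$$

We next bound $\mathrm{reg}(h^*,f)$ from below. No move was made in this epoch, so $L^+(h^*)+2\widehat{\mathbb E}[I_{h^*}s]>-2r$. With (4) and $W\le B$, this gives $L(h^*)+3B(h^*)\ge-4r$. Also $L(h^*)\ge-\gamma$. Since $p\geq\kappa$,
$$\begin{aligned}\mathrm{reg}(h^*,f)&\ge L(h^*)+2\kappa B(h^*)\\&=\Big(1-\frac{2\kappa}3\Big)L(h^*)+\frac{2\kappa}3\big(L(h^*)+3B(h^*)\big)\\&\ge-\gamma+\frac{2\kappa\gamma}3-\frac r\kappa.\end{aligned}$$
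Subtracting this from (11) gives
$$\mathrm{reg}(h)-2\,\mathbb E[I_hpt]\le\frac{11r}{\kappa}-\frac{2\kappa\gamma}3\le-\frac{\kappa\gamma}2,$$
because $r=\kappa^2\gamma/120$. ∎

A certificate must detect every such rewriting. This limits the number of updates.

**Lemma 6.** *Let $M=32/\kappa^2$. The number of updates in any one epoch is at most*
$$\bar J=2\big(M^2\,\Gamma(P,\kappa\varepsilon/8)+M^3\big)\ln(1+JA/\varepsilon).$$

*Proof.* Fix an epoch with a Cover step, and let $m^*$ be any $(\kappa\varepsilon/8)$-certificate. Since $\gamma>\varepsilon/2$, we have $\kappa\varepsilon/8<\kappa\gamma/4$.

Let $D=\{x:h^*(x)\ne f(x)\}$. From $-\gamma\le L(h^*)\le\mathrm{reg}(h^*,f)-2\kappa B(h^*)$ we get $\mathrm{reg}(f)\le\gamma$ and $B(h^*)\le\gamma/(2\kappa)$. By (7), $\mathbb E[\mathbf 1_Ds_0]\le2B(h^*)\le\gamma/\kappa$. Define
$$m^\circ=M^2m^*+\frac{\kappa M^3}{\gamma}\,\mathbf 1_D\,s_0,\qquad\text{so that}\qquad\mathbb E[m^\circ]\le M^2\,\mathbb E[m^*]+M^3.$$
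We claim that every update, with $h=h_i$, satisfies
$$\mathbb E[I_h\,m^\circ s_i^2]\ge1.\tag{12}$$

*Case 1: $\mathbb E[I_h\mathbf 1_Ds_i]\le\kappa\gamma/16$.* Let $t\le2s_i$ be as in Lemma 5. The set $D$ contributes at most $\kappa\gamma/4$ to $2\,\mathbb E[I_hpt]$. Therefore
$$2\,\mathbb E[I_h\mathbf 1_{D^c}\,p\,t]\ge\mathrm{reg}(h)+\frac{\kappa\gamma}4>\mathrm{reg}(h)+\frac{\kappa\varepsilon}8.$$
Outside $D$ we have $I_h=I_{h,h^*}$ and $p=p_{h^*}$. So the conclusion of (3) fails for $h$ and $t\mathbf 1_{D^c}$, and its premise must fail too. Hence $\mathbb E[I_hm^*s_i^2]>1/4$, which implies (12).

*Case 2: $\mathbb E[I_h\mathbf 1_Ds_i]>\kappa\gamma/16$.* Let $u=I_h\mathbf 1_D\min\{1,Ms_i\}$. If $\mathbb E[m^*u^2]>1$, then (12) follows from the first term of $m^\circ$.

Otherwise, apply (3) to the classifier $f$ and the function $u$. It gives
$$2\kappa\,\mathbb E[u]\le\mathrm{reg}(f)+\kappa\varepsilon/8\le2\gamma.$$
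Points with $s_i<1/M$ thus contribute at most $\mathbb E[u]/M\le\kappa\gamma/32$ to $\mathbb E[I_h\mathbf 1_Ds_i]$. The remaining points contribute at least $\kappa\gamma/32$. Since $s_0\ge s_i$,
$$\mathbb E[I_h\mathbf 1_D\,s_0s_i^2]\ge\frac{\kappa\gamma}{32M^2}=\frac{\gamma}{\kappa M^3}.$$
Now (12) follows from the second term of $m^\circ$.

To finish, suppose that $n$ updates are made. We have $\ln(1+y)\ge y/2$ on $[0,1]$. By (12), (2) and $m_0\ge1$,
$$\frac n2\le\sum_{i<n}\mathbb E\big[m^\circ\ln(1+I_{h_i}s_i^2)\big]=\mathbb E\Big[m^\circ\ln\frac{m_n}{m_0}\Big]\le\mathbb E[m^\circ]\,\ln\Big(1+\frac{JA}\varepsilon\Big).$$
Take the infimum over $m^*$. ∎

### 6.2 Proofs of main results

**Proof of Theorem 1.** On $\mathcal E$, a classifier returned by the test has regret at most $2\gamma\le\varepsilon$, by Lemma 3. One returned by falling back has regret at most $\varepsilon$ by the definition of $\mathcal E$. Neither fact uses the noise condition. ∎

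**Proof of Theorem 3.** Let $c=1+30\,\omega A\bar J/\kappa$. By Lemmas 5 and 6, a Cover step replaces $\mathbb E[m]$ by at most $(1-1/A)\mathbb E[m]+c$. Hence $\mathbb E[m]\le Ac$ in every epoch. By Lemma 2, the sampling steps use at most $2K\lambda Ac$ labels in all. Substituting the constants gives the stated bound.

By Lemmas 3 and 4, the algorithm can fall back only after making $J$ updates in one epoch. In that case $\varepsilon^{-2}\le J\le\bar J$. Falling back then costs $O(\xi\bar J)$ labels, which is within the same bound. ∎

## 7 Conclusion

For noisy labels, the cost of proper agnostic active learning on an individual problem is the cost of a certificate, up to logarithmic factors and a constant change in accuracy. A streaming algorithm with an ERM oracle attains this cost. To that precision, this answers the question of Huang et al. (2015) and identifies the finer measure of difficulty that they sought.

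Several things are not settled here. We do not know whether an oracle algorithm must pay the second factor of $\log|\mathcal H|$. Our stream length is polynomial but far above the passive sample size. The powers of $1/\kappa$ are not optimized, and the constants are too large for the algorithm to be run as stated. Finally, the benchmark consists of learners that return a member of $\mathcal H$. Improper learners such as that of Hanneke (2025) lie outside it, and our results do not subsume theirs.

## References

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *STOC*, 2003.

M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *ICML*, 2006.

A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Agnostic active learning without constraints. *NIPS*, 2010.

R. Camilleri, Z. Xiong, M. Fazel, L. Jain, and K. Jamieson. Selective sampling for online best-arm identification. *NeurIPS*, 2021.

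L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.

R. Degenne and W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. Schapire. Efficient and parsimonious agnostic active learning. *NIPS*, 2015.

J. Katz-Samuels, J. Zhang, L. Jain, and K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021a.

J. Katz-Samuels, B. Mason, K. Jamieson, and R. Nowak. Practical, provably-correct interactive learning in the realizable setting: The power of true believers. *NeurIPS*, 2021b.

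E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NIPS*, 2014.

## Appendix A: Deviation bounds

**Proof of Lemma 2.** Let $Z_1,\dots,Z_N\in[0,1]$ be independent. We have $e^y\le1+y+y^2$ for $|y|\le1$. Markov's inequality applied to $\exp(\pm\sum_aZ_a/A)$ therefore shows that, with probability at least $1-2e^{-\xi}$,
$$\Big|\sum_a(Z_a-\mathbf EZ_a)\Big|\le\frac1A\sum_a\mathbf EZ_a^2+A\xi.\tag{13}$$

Each estimate uses new examples, so we may condition on the past and treat $f$, $r$ and $m$ as fixed. Let $Z_a$ be $I_hs$ if example $a$ belongs to $S$, and $0$ otherwise. Since $rms=1-s$,
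$$\frac r\lambda\sum_a\mathbf EZ_a=\mathbb E[I_hp(1-s)],\qquad\frac r\lambda\sum_a\mathbf EZ_a^2=W(h).$$
By (13), $\frac r\lambda\sum_SI_hs$ is within $(W+r)/A$ of its mean. Applying (13) to $Z_a^2$, and using $Z_a^4\le Z_a^2$, gives $|\widehat W-W|\le(W+r)/A$. This implies (5).

Applying (13) to the query indicators bounds their sum by $2\lambda\mathbb E[m]$, because $\mathbb E[m]\ge1$. By Hoeffding's inequality, each $\widehat{\mathbb E}$ is within $r/A$ of its mean except with probability $2e^{-\xi}$. There are at most $|\mathcal H|K(J+5)$ events in all, so the total failure probability is at most $\delta/4$.

These bounds give $|\widehat L-L|\le(2W+3r)/A$. By (5),
$$10(W+r)\le20(\widehat W+r)\le40(W+r).$$
The first two inequalities of (4) follow from the left bound. The third follows from the right bound and $80/A\le\kappa/3$. ∎

## Appendix B: Every valid learner provides a certificate

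**Proof of Theorem 2.** Fix an $(\varepsilon,\delta)$-valid learner that uses $q<\infty$ labels in expectation on $P$. Let $\nu(E)$ be its expected number of queries in $E\subseteq\mathcal X$. Write $\nu=m_0P_X+\nu_\perp$, where $\nu_\perp$ is concentrated on a $P_X$-null set. Then $\mathbb E[m_0]\le q$. Put
$$\Lambda=\frac2\kappa\ln\frac e\varepsilon,\qquad m=\frac{4\Lambda\,m_0}{\ln(1/(4\delta))}.$$
We show that $m$ is a $(3\varepsilon/\kappa)$-certificate. The theorem then follows, since $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

Take $h$ and $t$ satisfying the premise of (3). We may set $t=0$ on the null set. In this proof write $p=p_{h^*}$ and $u=(1-\varepsilon)I_{h,h^*}t$. Define distributions $P'$ and $P''$ with marginal $P_X$, under which the label equals $h^*(x)$ with probabilities
$$p'=p(1-u)\qquad\text{and}\qquad p''=p(1+\kappa u)\le1-\kappa^2.$$

*The learner cannot reliably distinguish these from $P$.* The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. This gives $\mathrm{kl}(p,p'')\le u^2$, and $\mathrm{kl}(p,p')\le2u^2/\kappa$ when $u\le1/2$. When $u>1/2$,
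$$\mathrm{kl}(p,p')\le\ln\frac1{1-u}\le4u^2\ln\frac1\varepsilon.$$
So both divergences are at most $\Lambda u^2$.

We now use the standard change of measure (see Kaufmann et al., 2016, Lemma 1). By the chain rule and data processing, every event $F$ determined by the run satisfies
$$P(F)\ln\frac1{P'(F)}-\ln2\ \le\ \int\mathrm{kl}(p,p')\,d\nu\ \le\ \Lambda\,\mathbb E[m_0u^2]\ \le\ \frac14\ln\frac1{4\delta}.$$
Let $F$ be the event that the output has regret above $\varepsilon$ under $P'$. Validity gives $P'(F)\le\delta$. If $P(F)\ge1/2$, the left side would be at least $\frac12\ln\frac1{4\delta}$, a contradiction. So $P(F)<1/2$, and the same holds for $P''$. Hence some $g\in\mathcal H$ has regret at most $\varepsilon$ under both $P'$ and $P''$.

*A common answer limits the gain of $h$.* For $g'\in\mathcal H$, let $v(g')=2\,\mathbb E[I_{g',h^*}\,p\,u]$. The regret of $g'$ against $h^*$ is $\mathrm{reg}(g')-v(g')$ under $P'$, and $\mathrm{reg}(g')+\kappa v(g')$ under $P''$.

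Comparing $g$ with $h^*$ under $P''$ gives $v(g)\le\varepsilon/\kappa$. Comparing $g$ with $h$ under $P'$ gives $v(h)\le\mathrm{reg}(h)+\varepsilon+v(g)$. Therefore
$$2\,\mathbb E[I_{h,h^*}\,p\,t]\le v(h)+2\varepsilon\le\mathrm{reg}(h)+3\varepsilon+\frac\varepsilon\kappa\le\mathrm{reg}(h)+\frac{3\varepsilon}\kappa.\qquad∎$$

## Appendix C: Proof of Proposition 1

Both parts bound OPT in the same way. Suppose that for each $n\ge1$ there is a test using $O(cn)$ labels with two properties. Under $P$, it rejects with probability at most $2^{-n}$. Under any label distribution for which a given $h$ has regret above $\varepsilon'$, it accepts with probability at most $2^{-n-4}$.

Run the tests for $n=1,\dots,n_0$ and return $h$ at the first acceptance. If all reject, learn passively with failure probability $1/16$. This learner is $(\varepsilon',\frac18)$-valid. For $n_0$ large enough, its expected cost on $P$ is $O(c)$.

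**(a)** By the Gilbert–Varshamov bound, there are $2^d$ classifiers on a finite uniform domain, any two of which disagree with probability at least $1/4$. Let $P_h$ have the labels of $h$ flipped with probability $1/16$.

Under any label distribution with $\mathrm{err}(h)\le1/8$, the classifier $h$ is optimal by the triangle inequality. So it suffices to test $\mathrm{err}(h)=1/16$ against $\mathrm{err}(h)>1/8$, which is possible with $c=O(1)$.

Under $P_h$, every other classifier has regret at least $7/32>1/5$. A valid learner must therefore return $h$ with probability at least $7/8$. Once its random bits are fixed, it has at most $2^{d-2}$ possible outputs within $d-2$ queries. So for some $h$, it returns $h$ that quickly under $P_h$ with probability at most $1/4$. The claim follows.

**(b)** Let $P_X$ be uniform on $\{1,\dots,k\}$, and let $h_i=-1$ exactly at $i$. Let $P_i$ have the labels of $h_i$ flipped with probability $\kappa$.

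Under any label distribution, $\mathrm{reg}(h_i)\le\frac2k\Pr(Y=1\mid X=i)$. This is at most $8\alpha\varepsilon$ if the probability is at most $2\alpha$. So it suffices to test whether the probability is at most $\alpha$ or above $2\alpha$, which is possible with $c=O(1/\alpha)$.

Under $P_i$, every other classifier has regret $2(1-2\kappa)/k>\varepsilon$. Let $P_0$ have the constant label $+1$ flipped with probability $\kappa$. Runs on $P_0$ and $P_i$ can be coupled to agree until the point $i$ is queried. By averaging, for some $i$ the run on $P_0$ queries $i$ or returns $h_i$ within its first $k/8$ queries with probability at most $(k/8+1)/k\le1/4$. On that $P_i$, a valid learner makes more than $k/8$ queries with probability at least $7/8-1/4>1/2$. ∎
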